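# Beyond Time-Reversibility: When a Stable Queue Can Change the Law of a Light-Tailed I.I.D. Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time queue that loses no customers, receives i.i.d. batches of law $\mu$, and may be served by any causal randomized rule. In the framework of Gorantla and Coleman such a queue is an encoder/decoder pair, and i.i.d. departures are the key hypothesis for its inverse optimality. Time-reversibility supplies this hypothesis, always with departure law $\mu$. We ask which other i.i.d. departure laws $\nu$ can occur in steady state. For distinct laws with an exponential moment, we show that $\nu$ occurs if and only if it has the mean and variance of $\mu$ and the generating functions satisfy $\mu(z)<\nu(z)$ for $0<z<1$. The backlog can then have a finite moment of some positive order, but never a finite mean. Indeed, for arbitrary batch laws, a finite mean backlog forces $\nu=\mu$. The construction uses bounds on the decoder's belief that hold along every output sequence.

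## I. Introduction

A buffer fed by a memoryless flow usually emits a flow with memory. The exceptions matter in two fields.

**In queueing theory**, Burke's theorem and its relatives allow a network to be analyzed one station at a time.

**In causal coding**, Gorantla and Coleman [1] view cumulative arrivals as a Markov source, departures as channel outputs, and cumulative departures as the decoder's state. They show that a stationary Markov strategy with i.i.d. outputs, whose decoder discards no information, is optimal for an explicit likelihood-ratio cost [1, Thm. VI.5]. For queues they verify the i.i.d. hypothesis through time-reversibility [1, Lemma VI.8].

Reversal exchanges arrivals and departures, so it also makes the output law equal to the input law. The coding theorem does not ask for this equality. The two queueing examples of [1] cannot reveal whether it is forced, because their flows are binary and are determined by their means. We therefore ask: *which i.i.d. flows can a stable queue make out of a given one?*

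### A. Example: Poisson Arrivals and Paired Departures

Suppose a Poisson number of customers, with mean one, arrives in each slot. We want each slot to release either nobody or exactly two customers, according to independent fair coin flips.

Both flows have mean one and variance one, so neither the law of large numbers nor the central limit theorem objects. Flipping coins regardless of the arrivals fails, since the queue eventually runs out. The server must react to the backlog, and that reaction must leave no trace in the law of the departures.

We show that this can be done exactly, with a stationary backlog. Every way of doing it has infinite mean backlog. The opposite conversion, from pairs to Poisson batches, is impossible.

### B. Related Work

Output theorems in which the departures have the law of the arrivals go back to Burke [2]. Discrete-time and batch versions are in [3], [4]. The converse literature asks which standard queues have renewal output [5], [6].

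The closest earlier work we know is that of Berman and Westcott [7]. For a large class of stable lossless systems with renewal arrivals, they show that a renewal output must have the interval law of the input. Their applications pass through the finiteness of all moments of the queue size. We work with counts per slot instead of intervals. In this setting we prove the analogous rigidity from a first moment alone, and for light-tailed laws we determine exactly how it fails otherwise.

Generating-function inequalities also govern stochastic dominance between long sums, and dominance after adding an independent catalyst [8]–[10]. Those results compare distributions at one time, and their sufficient conditions require unequal means. Here the means are equal, and one walk must stay below the other at all times, causally and at a stationary distance. Multiscale couplings in the style of [11] are neither causal nor ordered.

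We borrow three ideas. Beliefs serve as state variables, as in [12], [1]. Lemma V.2 adapts Pólya's argument for positivity of coefficients [13]. Lemma V.4 checks one separating functional at a time, in the spirit of Blackwell's approachability theorem [14].

### C. Paper Outline and Main Results

**Sections II and III** give the notation and the model, and place the model in the framework of [1].

**Section IV** gives necessary conditions:

- for arbitrary batch laws, a finite mean backlog forces $\nu=\mu$;
- distinct laws must satisfy $\mu(z)<\nu(z)$ on $(0,1)$.

**Section V** constructs policies whose output likelihood ratio is nearly bounded by one on every path.

**Section VI** combines these policies across scales. It shows that:

- for distinct laws with an exponential moment, equal means, equal variances and the strict inequality above are necessary and sufficient;
- the backlog can then have a finite moment of some positive order.

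**Sections VII and VIII** give examples and open questions. Longer proofs are in the appendices.

## II. Definitions and Notations

**Power Series Notation**

- A summable sequence $a$ on $\mathbb N=\{0,1,\dots\}$ is identified with $a(z)=\sum_x a_xz^x$. Products are convolutions.
- We write $a\preceq b$ if $a_x\le b_x$ for all $x$. We put $\langle a,f\rangle=\sum_xa_xf(x)$, and $|a|=a(1)$ when $a\succeq0$.
- A law is *light-tailed* if its series has radius of convergence greater than one.
- $G_s=1/(1+s(1-z))$ is the geometric law with mean $s$.

**Probabilistic Notation**

- For $y^t=(y_1,\dots,y_t)$ we put $\nu[y^t]=\prod_i\nu_{y_i}$. The infinite past is $Y_{\le i}$.
- Positive constants $c,C$, constants in $O(\cdot)$, and thresholds for the word "large" depend only on $\mu$ and $\nu$.

## III. Problem Setup

**The source** is $W_i=W_{i-1}+A_i$, where $A_i\in\mathbb N$ is the batch arriving in slot $i$.

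**The decoder** accumulates the departures $Y_i\in\mathbb N$, so $Z_i=Z_{i-1}+Y_i$.

**The backlog** $Q_i=W_i-Z_i$ must satisfy
$$Q_i=Q_{i-1}+A_i-Y_i\in\mathbb N. \tag{1}$$

**Causality** means that $A_i$ has law $\mu$ and is independent of $(A_j,Y_j,Q_j)_{j<i}$.

**Definition III.1.** A *stable queue from $\mu$ to $\nu$* is a stationary causal process $(A_i,Y_i,Q_i)_{i\in\mathbb Z}$ satisfying (1) in which the $Y_i$ are i.i.d. with law $\nu$. If one exists we write $\mu\to\nu$.

**Remark 1.** Every stable queue yields a stationary Markov strategy in the sense of [1]. Take the memoryless channel whose input is a law on $\mathbb N$ and whose output is a sample from that law. Let the decoder's state be $(Z_i,Y_{\le i})$. Let the encoder send the conditional law of $Y_i$ given $(Y_{\le i-1},W_i-Z_{i-1})$.

Started from the stationary law of $(Y_{\le0},Q_0)$, this strategy preserves that law, by causality and (1). Its outputs are therefore i.i.d., and the decoder retains them. These are the hypotheses of [1, Thm. VI.5]. If $\nu\ne\mu$, the sequence of backlogs before and after service is not reversible.

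It suffices to build long finite runs whose output law is bounded above.

**Lemma III.2.** Consider causal processes satisfying (1) on horizons $N_j\to\infty$. Suppose that $\mathbb P(Y^{N_j}=y^{N_j})\le D\,\nu[y^{N_j}]$ for a fixed $D$, and that the time-averaged laws of $Q_1,\dots,Q_{N_j}$ are tight. Then $\mu\to\nu$, with a limit point of those averages as backlog law.

*Proof.* Move the origin of each process to a uniformly chosen time, and pad with zeros. Every coordinate is tight, so a subsequence converges in law. Stationarity, causality and (1) are identities between cylinder probabilities. Each holds up to $O(1/N_j)$ and so holds in the limit. The limiting output law is stationary and at most $D\nu^{\mathbb Z}$. Since $\nu^{\mathbb Z}$ is ergodic, the two laws are equal. ∎

## IV. Necessary Conditions

In a stable queue, causality and (1) give
$$\mathbb E[z^{Q_0}]\,\mu(z)^n=\mathbb E\big[z^{Q_n+Y_1+\dots+Y_n}\big],\qquad 0<z<1. \tag{2}$$

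**Lemma IV.1.** If $\mu\to\nu$, then $\mu(z)\le\nu(z)$ on $(0,1)$. If both laws have finite variance, their means agree and their variances agree.

*Proof.* The right side of (2) is at most $\nu(z)^n$; take $n$th roots. Next, $\sum_{i=1}^n(A_i-Y_i)=Q_n-Q_0$ is tight. Apply the law of large numbers, and then the central limit theorem, to each of the two sums. ∎

**Theorem IV.2.** Let $\mu,\nu$ be any laws on $\mathbb N$. If a stable queue from $\mu$ to $\nu$ has $\mathbb EQ_0<\infty$, then $\nu=\mu$.

*Proof.* Each of $A_1$ and $Y_1$ is independent of $Y_{\le0}$, so $\mathbb E[A_1\wedge n-Y_1\wedge n\mid Y_{\le0}]$ is constant. The integrand is dominated by $|Q_1-Q_0|$. Hence $\mathbb E[Q_1-Q_0\mid Y_{\le0}]$ is constant, and by stationarity it is zero.

Thus $m_i=\mathbb E[Q_i\mid Y_{\le i}]$ is a stationary martingale. Equality in Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ gives $m_{i+1}=m_i$ almost surely. By Kolmogorov's zero-one law the common value is a constant $m$.

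Jensen's inequality now bounds the right side of (2) below by $z^m\nu(z)^n$. So $\mu(z)\ge\nu(z)$ on $(0,1)$, and Lemma IV.1 gives equality. ∎

An exponential change of measure makes the inequality in Lemma IV.1 strict.

**Lemma IV.3.** If $\mu\to\nu$ and $\mu(\zeta)=\nu(\zeta)$ for some $\zeta\in(0,1)$, then $\mu=\nu$.

*Proof.* Put $\tilde\mu(z)=\mu(\zeta z)/\mu(\zeta)$, define $\tilde\nu$ likewise, and let $\phi=\mathbb E\zeta^{Q_0}$. Change measure by the martingale $\zeta^{Q_0+A_1+\dots+A_t}/(\phi\,\mu(\zeta)^t)$. The new process is causal with arrival law $\tilde\mu$. By (1),
$$\tilde{\mathbb P}(Y^t=y^t,\,Q_t=x)=\phi^{-1}\,\tilde\nu[y^t]\,\zeta^x\,\mathbb P(Q_t=x\mid Y^t=y^t).$$
Its output law is thus at most $\phi^{-1}\tilde\nu[y^t]$, and $\tilde{\mathbb E}Q_t\le\phi^{-1}\max_xx\zeta^x$. Lemma III.2 gives a stable queue from $\tilde\mu$ to $\tilde\nu$ with finite mean backlog. By Theorem IV.2, $\tilde\mu=\tilde\nu$, so $\mu=\nu$. ∎

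## V. Structural Results: Pathwise Bounds on Beliefs

From here through Lemma VI.2, and in the appendices, $\mu$ and $\nu$ are light-tailed and
$$\nu-\mu=(1-z)^rq(z),\qquad r\ge3,\qquad q>0\text{ on }[0,1]. \tag{3}$$
Then $\nu_0>0$. The laws are distinct with the same mean and variance, so each has at least two atoms.

### A. Beliefs and Envelopes

A *policy* chooses $Y_t\le Q_{t-1}+A_t$ in the support of $\nu$, using the past, $A_t$ and private randomness. Output words always range over that support. The *scaled belief* of a policy is
$$b_t(y^t)=\sum_x\frac{\mathbb P(Q_t=x,\;Y^t=y^t)}{\nu[y^t]}\,z^x .$$
Its mass is the likelihood ratio of the output against the target law. By (1),
$$\mu\,b_t(y^t)=\sum_y\nu_yz^y\,b_{t+1}(y^ty). \tag{4}$$

For a random variable $\xi\ge0$, define the worst-path expectation
$$\mathbb E_t^*\xi=\sup_{y^t}\frac{\mathbb E[\xi;\,Y^t=y^t]}{\nu[y^t]}\ \ge\ \mathbb E\xi .$$
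Such bounds compose. If a policy has $\mathbb E_t^*f(Q_t)\le g(x)$ from each initial backlog $x$, then starting it afresh at time $n$ gives $\mathbb E^*_{n+t}f(Q_{n+t})\le\mathbb E_n^*g(Q_n)$.

An *envelope* is a family $e_t(y^t)\succeq0$ satisfying (4) with $\preceq$ in place of equality.

**Lemma V.1.** Every envelope has a policy under which $\lambda b_0\preceq e_0$ implies $\lambda b_t\preceq e_t$ for all $t$ and $y^t$, for any $\lambda>0$.

*Proof.* Suppose $x$ customers are present after the arrival at time $t+1$. Release $y$ of them with probability proportional to the coefficient of $z^x$ in $\nu_yz^ye_{t+1}(y^ty)$. Release none if all these coefficients vanish. The normalizing sum is at least $(\mu e_t)_x$, which by induction is at least $\lambda(\mu b_t)_x$. Hence $\lambda b_{t+1}\preceq e_{t+1}$. ∎

Wide negative binomial laws are almost constant envelopes.

**Lemma V.2.** There is an integer $M\ge\max(q(1),2r+2)$ such that, for large $s$ and $G=G_s$:

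- (a) $z^xG^k\preceq(1+1/s)^xG^k$ for $x\ge0$ and $k\ge2$.
- (b) For $M-r\le k\le M+1$, we have $(\nu-\mu)G^k\succeq s^{-r}(cG^{k-r}-CG^k)$, and hence $\mu G^k\preceq(1+Cs^{-r})\nu G^k$.
- (c) For the same $k$, we have $G^k\preceq C(G^{M+1}+G^{M-r})$.
- (d) $G_{s(1+\rho)}^k\succeq(1+\rho)^{-k}\big(G^k+\frac{k\rho}{1+\rho}G^{k+1}\big)$ for $\rho>0$ and $k\ge1$.

The proof is in Appendix A.

### B. Compensation

The next lemma drives the construction. The output errors of one policy can be offset by a second policy, used with small probability, that keeps a larger backlog.

**Lemma V.3.** Let $S$ be large, $p>0$ and $F=G_S^M$. Suppose a policy has scaled beliefs with $\langle\beta_t,e^{\cdot/S}\rangle\le1+p$ for all $t\le n$ and all $y^t$. Then there are an initial law and a policy whose scaled beliefs satisfy, for $t\le n$,
$$\beta_tF+p\tilde\beta_t\preceq(1+p)(1+CS^{-r})^tF .$$
In particular, $|\beta_t|+p|\tilde\beta_t|\le(1+p)(1+CS^{-r})^t$.

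*Proof.* Put $e_t=(1+p)(1+CS^{-r})^tF-\beta_tF$. The first term is an envelope by Lemma V.2(b). The term $\beta_tF$ satisfies (4) with equality. Lemma V.2(a) gives $\beta_tF\preceq(1+p)F$, so $e_t\succeq0$. Thus $e_t$ is an envelope with $|e_0|=p$. Apply Lemma V.1 with initial law $e_0/p$. ∎

### C. Holding and Moving the Backlog

The error rate $s^{-r}$ is small only when the backlog is large. We need to increase the backlog along every output path while adding almost no mass. Put $\gamma=1/(8r)$ and
$$\mathcal C_s=\Big\{G_s^M+s^{-1/2}\sum_{i=-1}^{r}c_iG_s^{M-i}\ :\ c_i\ge0,\ \sum_ic_i^2\le1\Big\}.$$

**Lemma V.4.** There is a constant $C_0$ with the following property for large $s$. Let $\mathcal D_s$ be the convex hull of the two sets
$$(1+C_0\rho s^{-\gamma})\,\mathcal C_{s(1+\rho)},\qquad\rho\in\{s^{-r},\,s^{-r-1/8}\}.$$
For every $e\in\mathcal C_s$ there are $e_y\in\mathcal D_s$ with $\mu e\preceq\sum_y\nu_yz^ye_y$.

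The proof is in Appendix B. The curvature of $\mathcal C_s$ handles all separating functionals except those that act almost like evaluation at a point. The sign of $q$ and the choice of $\rho$ handle these.

Put $\kappa=\gamma/(22(r+1))$, so that $\kappa<1/2000$. To a large scale $L$ we attach
$$\ell=L^{1/(r+1)},\qquad p=L^{-\kappa},\qquad\varepsilon=p^{10},\qquad\eta=p^{11}=\ell^{-\gamma/2}.$$

**Lemma V.5.** There is a constant $B\ge1$, and for each large $L$ a *holding policy* $\mathsf H_L$, with the following property. From any backlog $x$, it sets aside a random reserve $R_0\in[0,x]$ and serves only the active queue $V_t=Q_t-R_0\ge0$. For all $t$ and all $f\ge0$,
$$\mathbb E_t^*f(V_t)\le(1+C\eta)(1+B1_{\{x<\ell\}})\,\sup_{k,\sigma}\langle G_\sigma^k,f\rangle, \tag{5}$$
where $1\le k\le M+1$ and $t^{1/(r+1)}\le\sigma\le\ell+2t^{1/r}$.

The proof is in Appendix C. We penalize backlogs that are too large or too small by
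$$\Psi_L(x)=e^{(x/L-1)_+},\qquad\Phi_L(x)=\Psi_L(x)+B1_{\{x<\ell\}}.$$
Thus $\Phi_L\ge1$ everywhere, $\Phi_L=1$ on $[\ell,L]$, and $\Phi_L\ge2$ outside $[\ell,2L]$.

Every coefficient of $G_\sigma^k$ is at most $1/\sigma$. So for $m,t\ge1$, (5) gives
$$\mathbb E_t^*1_{\{V_t<m\}}\le Cm\,t^{-1/(r+1)}. \tag{6}$$
For $t\le L^{5/2}$ we have $\sigma\le3L^{5/6}$, and therefore $\langle G_\sigma^k,e^{\cdot/L}\rangle\le1+C\eta$. Also $\Psi_L(Q_t)\le\Psi_L(x)e^{V_t/L}$. Using (6) for the second line, we obtain under $\mathsf H_L$
$$\begin{aligned}\mathbb E_t^*\Psi_L(Q_t)&\le(1+C\eta)\Phi_L(x),&&t\le L^{5/2},\\ \mathbb E_t^*\Phi_L(Q_t)&\le(1+C\eta)\Phi_L(x),&&L^2\le t\le L^{5/2}.\end{aligned} \tag{7}$$

The reserve can also be moved slowly with little effect on the outputs.

**Lemma V.6.** Let $L$ be large, $T=\lceil L^{2.2}\rceil$, $x\in[\ell,2L]$ and $L^{0.9}\le H\le L$. There is a policy from $x$ that satisfies (7) for $t\le T$, and also
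$$\mathbb E_T^*1\le1+C\eta,\qquad\mathbb P(H/4\le Q_T\le3H/4)\ge1-C\eta .$$

The proof is in Appendix D.

## VI. Stable Queues that Change the Law

**Definition VI.1.** An *$L$-block* is a family of policies, one for each initial backlog $x$, with a common length $N\in[L^{5/2}/2,\,L^{5/2}]$, such that
$$\mathbb E_t^*\Psi_L(Q_t)\le(1+\varepsilon)\Phi_L(x)\quad(t\le N),\qquad\mathbb E_N^*\Phi_L(Q_N)\le(1+\varepsilon)\Phi_L(x).$$
Its *profile* is
$$\theta(m)=\max_{\ell\le x\le2L}\ \frac1N\sum_{t=1}^N\mathbb P_x(Q_t>m).$$

By (7), $\mathsf H_L$ gives an $L$-block for large $L$. Its accuracy improves with $L$, but its backlog grows. The next lemma gains the accuracy while keeping the backlog small most of the time.

**Lemma VI.2.** Let $L$ be large and $L'=L^{1+3\kappa}$. From an $L$-block with profile $\theta$ one can build an $L'$-block whose profile satisfies
$$\theta'(m)\le\theta(m)+4p\ \text{ for all }m,\qquad\theta'(2L)\le4p .$$

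The proof is in Appendix E. With probability about $1-p$, the new block repeats the old one. With probability about $p$, it runs the compensating policy of Lemma V.3. This leads to our main theorem.

**Theorem VI.3.** Let $\mu\ne\nu$ be light-tailed laws on $\mathbb N$. Then $\mu\to\nu$ if and only if

1. $\mu$ and $\nu$ have the same mean and the same variance, and
2. $\mu(z)<\nu(z)$ for all $0<z<1$.

In that case some stable queue from $\mu$ to $\nu$ has $\mathbb EQ_0^\delta<\infty$ for some $\delta>0$, and every such queue has $\mathbb EQ_0=\infty$.

*Proof.* Necessity is Lemmas IV.1 and IV.3. The infinite mean is Theorem IV.2.

Assume the two conditions. By analyticity, $\nu-\mu=z^k(1-z)^rq$ with $k\ge0$, $r\ge3$ and $q>0$ on $[0,1]$.

Suppose first that $k=0$, so that (3) holds. Begin with an $L_0$-block for a large $L_0$ and iterate Lemma VI.2. This gives $L_j$-blocks with $L_{j+1}=L_j^{1+3\kappa}$ and
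$$\theta_j(2L_i)\le4\sum_{l\ge i}L_l^{-\kappa}\le CL_i^{-\kappa}\qquad(j>i).$$
Start block $j$ at $\lfloor L_j\rfloor$, where $\Phi_{L_j}=1$. Its output law is at most $2\nu[\cdot]$, and the display gives tightness. Lemma III.2 yields a stable queue with $\mathbb P(Q_0>2L_i)\le CL_i^{-\kappa}$ for all $i$. Since $L_{i+1}\le L_i^2$, we get $\mathbb P(Q_0>m)\le Cm^{-\kappa/2}$, and $\delta=\kappa/4$ works.

If $k>0$, the two laws agree below $k$. Condition each on $[k,\infty)$ and subtract $k$. The resulting pair satisfies (3), so it has a stable queue. Independently in each slot, do the following. For each $a<k$, with probability $\mu_a$, let $a$ customers arrive and leave at once. Otherwise advance that queue one step, and add $k$ to its arrivals and its departures. This process is causal, its outputs are i.i.d. with law $\nu$, and its backlog law is unchanged. Apply Lemma III.2. ∎

**Remark 2.** Equality of the variances is what makes the time scales fit. Moving the backlog by $L$ without disturbing the output takes more than $L^2$ slots. Holding it at scale $L$ is accurate for fewer than $L^r$ slots. The block length $L^{5/2}$ lies between the two because $r\ge3$.

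**Remark 3.** No sequence of queues can undo a change of law, since each can only raise the generating function on $(0,1)$. For light-tailed laws, expanding at $z=1$ also gives $\mathbb EY_0^3\le\mathbb EA_0^3$. A queue can lower the skewness of an i.i.d. flow but cannot raise it.

## VII. Examples

### A. Poisson Arrivals and Paired Departures

Put $w=1-z$. The laws of Section I-A are $\mu=e^{-w}$ and $\nu=(1+z^2)/2=1-w+w^2/2$. Since $e^{-w}<1-w+w^2/2$ for $w>0$, we have $\mu\to\nu$ and $\nu\not\to\mu$.

### B. Poisson Output from Non-Poisson Input

Let $\nu$ be a Poisson law with positive mean. For small $a>0$, the series $\mu=\nu-a(1-z)^3$ is a law, and $\mu\to\nu$. So i.i.d. Poisson departures do not show that an i.i.d. input was Poisson. They do show it if the mean backlog is finite.

### C. An Obstruction at a Single Point

Let $\mu$ be uniform on $\{0,\dots,5\}$. For small $a>0$ and $0\le b\le1$, put
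$$\nu=\mu+a(1-z)^3\big((1-2z)^2+b\big).$$
Every such $\nu$ has the mean and variance of $\mu$ and a smaller third moment. Conversion is possible for each $b>0$. It is impossible for $b=0$, because the generating functions touch at $z=1/2$. The set of attainable output laws is therefore not closed.

## VIII. Discussion and Conclusion

Time-reversibility gives i.i.d. outputs with the law of the inputs. When the mean backlog is finite, no other mechanism gives a different i.i.d. law. When only stationarity is required, the light-tailed laws that can be reached are exactly those of Theorem VI.3. Each of them yields an irreversible strategy meeting the hypotheses of the inverse optimality theorem of [1].

Three questions remain open. Our exponent $\delta$ is small, and we do not know whether every $\delta<1$ is attainable. Our server uses the past outputs, and we do not know whether a server that sees only the current backlog, as in the queueing examples of [1], can change a light-tailed law. Finally, our sufficiency proof does not cover heavy-tailed batches.

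## Appendix A: Proof of Lemma V.2

The coefficients of $G^k$ are $g_k(x)=\binom{x+k-1}{k-1}s^x(1+s)^{-x-k}$, with $g_k=0$ on negative integers. For $k\ge2$,
$$\frac{g_k(x-i)}{g_k(x)}=(1+1/s)^i\prod_{l=0}^{i-1}\frac{(x-l)_+}{(x-l)_++k-1}.$$
This proves (a).

Put $\zeta=x/(x+k-1)$. The product differs from $\zeta^i$ by at most $i^2/(k-1)$, so
$$\Big|\frac{(qG^k)_x}{g_k(x)}-q(\zeta)\Big|\le\sum_i|q_i|\Big((1+1/s)^i-1+\frac{i^2}{k-1}\Big).$$
The series $q$ has radius greater than one, so the right side tends to zero as $k,s\to\infty$. Hence $cG^k\preceq qG^k\preceq CG^k$ for all $k$ above some $k_0\ge2$ and all large $s$. Fix $M\ge\max(q(1),k_0+2r)$.

Let $\tau=(1+s)/(1+x)$. For $2\le k\le M+1$, the ratio $g_{k-1}(x)/g_k(x)=(k-1)(1+s)/(x+k-1)$ lies between $c\tau$ and $C\tau$. This gives (c).

Since $1-z=(G^{-1}-1)/s$,
$$(\nu-\mu)G^k=s^{-r}\sum_{i=0}^r\binom ri(-1)^{r-i}qG^{k-i}.$$
The coefficient at $x$ is at least $s^{-r}g_k(x)\big(c\tau^r-C\sum_{i<r}\tau^i\big)$. After changing the constants, this is at least $s^{-r}g_k(x)(c\tau^r-C)$. Together with $\nu G^k\succeq\nu_0G^k$, this proves (b).

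For (d), expand the $k$th power of
$$G_{s(1+\rho)}=\frac{G}{1+\rho}\Big(1-\frac{\rho\,G}{1+\rho}\Big)^{-1}$$
in powers of $G$ and keep the first two terms. ∎

## Appendix B: Proof of Lemma V.4

**Separation.** The set $\{\sum_y\nu_yz^ye_y:e_y\in\mathcal D_s\}$ is compact and convex in the space of summable sequences. Subtracting the nonnegative cone gives a closed convex set. A bounded function $f$ separating $\mu e$ from this set must be nonnegative and nonzero.

It therefore suffices to show, for each such $f$, that one of the two values of $\rho$ satisfies $\langle\mu e,f\rangle\le(1+C_0\rho s^{-\gamma})h(\rho)$, where
$$h(\rho)=\sum_y\nu_y\max_{e'\in\mathcal C_{s(1+\rho)}}\langle z^ye',f\rangle .$$

Put $u=1/G_s$, $\Lambda(P)=\langle PG_s^M,f\rangle$, and $a_i=\Lambda(u^i)>0$ for $-1\le i\le r+1$. Normalize $f$ so that $a_0=1$. Lemma V.2(d) gives $h(\rho)\ge(1+\rho)^{-M}\nu_0\ge c$. So it is enough to prove
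$$\Delta(\rho):=h(\rho)-\langle\mu e,f\rangle\ge-C\rho s^{-\gamma}\quad\text{for one of the two }\rho. \tag{8}$$

**A lower bound on $\Delta$.** Let $P$ be a fixed series with radius greater than one. Lemma V.2(a) gives $|\Lambda(u^iP)|\le Ca_i$. Writing $P=P(1)+(1-z)P_1$ and $1-z=(u-1)/s$, we get
$$\Lambda(u^iP)=P(1)a_i+O\big((a_i+a_{i+1})/s\big),\qquad-1\le i\le r. \tag{9}$$
Put $\alpha=a_{-1}+a_r$. By Lemma V.2(c), $a_i\le C\alpha$ for $-1\le i\le r$.

Using the Euclidean norm, define
$$v_y=\big(\Lambda(u^iz^y)\big)_{i=-1}^r,\qquad\bar v=\sum_y\nu_yv_y,\qquad J=\sum_y\nu_y\|v_y\|-\|\bar v\|\ge0.$$
Lemma V.2(a) gives $\sum_y\nu_y\|v_y\|\le C\alpha$. Parts (b) and (d) give
$$\langle\mu e,f\rangle\le\Lambda(\mu)+s^{-1/2}(1+Cs^{-r})\|\bar v\|,$$
$$h(\rho)\ge(1+\rho)^{-M}\Big(\Lambda(\nu)+\frac{M\rho}{1+\rho}\Lambda(u^{-1}\nu)\Big)+s^{-1/2}(1-C\rho)\sum_y\nu_y\|v_y\|.$$
Subtracting, and using (9) with $P=\nu$, we obtain for both values of $\rho$
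$$\Delta(\rho)\ge\Lambda(\nu-\mu)+M\rho(a_{-1}-1)+s^{-1/2}J-C\alpha s^{-r-1/2}. \tag{10}$$

By Lemma V.2(b), this gives $\Delta(s^{-r})\ge s^{-r}(c\alpha-C)+s^{-1/2}J$ for large $s$. Thus (8) holds unless
$$\alpha\le C\qquad\text{and}\qquad J\le Cs^{1/2-r}\le Cs^{-5/2}.$$
Assume both from now on.

**The $a_i$ are almost geometric.** Fix $m\ge1$ with $\nu_m>0$. The triangle inequality gives
$$J\ge\min(\nu_0,\nu_m)\big(\|v_0\|+\|v_m\|-\|v_0+v_m\|\big).$$
Both vectors have norm at most $C$, so $\|v_0\|\|v_m\|-v_0\cdot v_m\le CJ$. By Lagrange's identity, every $2\times2$ minor of $(v_0,v_m)$ is $O(\sqrt J)=O(s^{-5/4})$.

Let $P=(1+z+\dots+z^{m-1})/m$ and $d_i=\Lambda((u^{i+1}-u^i)P)$. The $i$th entries of $v_0$ and $v_m$ are $a_i$ and $a_i-md_i/s$. The minor on rows $0$ and $i$ therefore gives
$$d_i=a_id_0+O(s^{-1/4}),\qquad-1\le i\le r.$$
Here $|d_0|\le C$ and $d_r\ge a_{r+1}/m-Ca_r$, so $a_{r+1}\le C$. Now (9) gives $d_i=a_{i+1}-a_i+O(1/s)$ for $i\le r-1$. With $\lambda=a_1$, it follows that
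$$a_{i+1}=\lambda a_i+O(s^{-1/4}),\qquad-1\le i\le r-1.$$
The case $i=-1$ shows that $\lambda\ge c$. Hence $a_i=\lambda^i+O(s^{-1/4})$ for $-1\le i\le r$.

**Choice of $\rho$.** Since $\nu-\mu=s^{-r}(u-1)^rq$, estimates (9) and (10) yield
$$\Delta(\rho)\ge s^{-r}q(1)(\lambda-1)^r-M\rho\,\frac{\lambda-1}{\lambda}-Cs^{-r-1/4}.$$
The last term is $O(\rho s^{-1/8})$ for either $\rho$.

If $\lambda\le1$, take $\rho=s^{-r}$. The first two terms have a nonnegative sum because $M\ge q(1)$.

If $\lambda>1$, take $\rho=s^{-r-1/8}$. Their sum is nonnegative unless $(\lambda-1)^{r-1}\le Ms^{-1/8}/q(1)$. In that case it is at least $-C\rho s^{-1/(8(r-1))}$. This proves (8). ∎

## Appendix C: Proof of Lemma V.5

Let $w(\sigma)=\exp(-C_1\sigma^{-\gamma})$. For a large enough constant $C_1$ and all $0<\rho\le1$,
$$w(\sigma)(1+C_0\rho\sigma^{-\gamma})\le w(\sigma(1+\rho)).$$
Start from $e_0=G_s^M$, where $s$ is at least a large constant $s_0$. Apply Lemma V.4 repeatedly, term by term in convex combinations, and enlarge the results using this inequality. We obtain an envelope in which $w(s)e_t$ is a convex combination of elements of the sets $w(\sigma)\mathcal C_\sigma$. Here $\sigma$ ranges over the scales reachable from $s$ in $t$ steps.

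One step raises $\sigma^{r+1}$ by at least $1$ and raises $\sigma^r$ by at most $2^r$. So $\max(s,t^{1/(r+1)})\le\sigma\le s+2t^{1/r}$. For $f\ge0$ it follows that
$$\langle e_t,f\rangle\le(1+Cs^{-\gamma})\sup_{k,\sigma}\langle G_\sigma^k,f\rangle .$$

Take $s=\sqrt\ell$, so that $s^{-\gamma}=\eta$, and privately draw $U$ from $G_s^M$.

If $U\le x$, set $V_0=U$ and serve the active queue with the policy of this envelope. By Lemma V.1, this event contributes at most $1+C\eta$ times the supremum in (5).

If $U>x$, set $V_0=0$ and use the envelope started at $s_0$. Since $1\preceq(1+s_0)^MG_{s_0}^M$, this event contributes at most $C\,\mathbb P(U>x)$ times that supremum. For $x\ge\ell$, Markov's inequality gives $\mathbb P(U>x)\le M/s\le M\eta$. For $x<\ell$, the contribution is covered by $B$. ∎

## Appendix D: Proof of Lemma V.6

Run $\mathsf H_L$, but alter the arrivals $A_t'$ passed to its active queue as follows. Condition on the initial draw $U$.

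Take two fixed atoms of $\mu$, and name them $a,a'$ so that $a-a'$ points from the reserve toward $[H/4,H/2]$. Some number $n\le2L$ of steps of size $a-a'$ brings the reserve into this interval.

Put $v=4L/T$. When $A_t=a$, with probability $v/\mu_a$, pass $A_t'=a'$ to the active queue and add $a-a'$ to the reserve. Otherwise pass $A'_t=A_t$. While this rule is in force, $A'_t$ has law $\mu'=\mu+v(z^{a'}-z^a)$. Stop the rule after $n$ substitutions, or as soon as
$$\sum_{i\le t}\log\big(\mu'_{A'_i}/\mu_{A'_i}\big)>\eta/2 .$$
The reserve stays in $[0,\max(x,L)]$. So (1) holds, $Q_t\ge V_t$, and $\Psi_L(Q_t)\le\Psi_L(x)e^{V_t/L}$.

Compare this with a reference process in which the $A'_t$ are i.i.d. with law $\mu$. Give the reference process the same conditional law of the substitution marks given $A'_t$, and the same stopping rule. The density of the actual process is the stopped likelihood ratio, which is at most $e^{\eta/2+O(v)}\le e^\eta$. Hence (5) holds with an extra factor $e^\eta$. This gives (7) and $\mathbb E_T^*1\le1+C\eta$.

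Without stopping, the logarithms are i.i.d., of size $O(v)$ and mean $O(v^2)$. Also $Tv^2=O(L^{-0.2})$. By Kolmogorov's inequality, the threshold is crossed by time $T$ with probability $O(L^{-0.2}\eta^{-2})=O(\eta)$. The unstopped number of substitutions is binomial with mean $4L$, so it is below $n$ with probability $O(1/L)$.

Finally, (5) gives $\mathbb EV_T\le CT^{1/3}$, so $\mathbb P(V_T>H/4)\le CL^{-1/6}\le C\eta$. Outside these three events, $Q_T\in[H/4,3H/4]$. ∎

## Appendix E: Proof of Lemma VI.2

Primes denote quantities at scale $L'=L/p^3$. Put $S=L/p^2$ and $T=\lceil L'^{2.2}\rceil\le L^{5/2}$. Let $K$ be the largest integer with $N':=KN+2T\le L'^{5/2}$. For large $L$,
$$N'\ge L'^{5/2}/2,\qquad K\varepsilon\le p^2,\qquad2T/N'\le p,\qquad N'S^{-r}\le\eta'. \tag{11}$$
If $x\notin[\ell',2L']$, run $\mathsf H_{L'}$ throughout, which suffices by (7). Assume now that $x\in[\ell',2L']$.

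**Choosing a mode.** For the first $T$ slots, use Lemma V.6 at scale $L'$. Privately choose $H=L$ with probability $1/(1+p)$, and $H=L'$ otherwise. Let $E_1$ and $E_2$ be the events that the respective choice was made and $Q_T\in[H/4,3H/4]$. Define the following functions of $y^T$:
$$m_i=\frac{\mathbb P(E_i,\;Y^T=y^T)}{\nu[y^T]},\qquad\lambda=\min(m_1,\,m_2/p).$$
Both $(1+p)m_1$ and $(1+p)m_2/p$ are at most $1+C\eta'$, and both have $\nu$-mean at least $1-C\eta'$. So the $\nu$-mean of $\lambda$ is at least $(1-3C\eta')/(1+p)\ge1-2p$.

On $E_1$, enter *low mode* with probability $\lambda/m_1$. On $E_2$, enter *high mode* with probability $p\lambda/m_2$. In all other cases run $\mathsf H_{L'}$ to the end. The low and high modes have scaled masses $\lambda$ and $p\lambda$. In describing them we fix $y^T$ with $\lambda>0$ and count time from $T$.

**Low mode.** Run the $L$-block $K$ times, and then run $\mathsf H_L$ for $T$ slots. Let $\beta_t$ be the scaled beliefs of this policy, started from the conditional law of $Q_T$ given $y^T$ and low mode. That law is supported where $\Phi_L=1$. By composition,
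$$\langle\beta_t,\Psi_L\rangle\le(1+\varepsilon)^K(1+C\eta)\le1+Cp^2. \tag{12}$$
The same bound holds for $\Phi_L$ at the start of each of the $K$ rounds. Since $e^{v/S}\le e^{p^2}\Psi_L(v)$,
$$\langle\beta_t,e^{\cdot/S}\rangle\le1+p. \tag{13}$$

Let $\varphi$ be $\Phi_{L'}$ at the final time and $\Psi_{L'}$ at earlier times. By (13), $\langle\beta_t,\Psi_{L'}-1\rangle\le Ce^{-1/p}$. By (6), the final belief has mass at most $C\ell'T^{-1/(r+1)}\le C\eta'$ below $\ell'$. Hence
$$\langle\beta_t,\varphi\rangle\le|\beta_t|+C\eta'. \tag{14}$$

**High mode.** By (13), Lemma V.3 applies to $\beta_t$. With (11), it gives a policy satisfying
$$|\beta_t|+p|\tilde\beta_t|\le(1+p)(1+C\eta'),\qquad p\tilde\beta_t\preceq2F. \tag{15}$$
Privately draw $V_0$ from $\tilde\beta_0$. If $V_0\le L'/8$, run this policy on an active queue started at $V_0$, and keep the other customers in reserve. If $V_0>L'/8$, run $\mathsf H_{L'}$ instead.

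In the first case the reserve lies in $[L'/8,3L'/4]$. So $\varphi$ of the total backlog is at most $1+e^{V_t/L'}1_{\{V_t>L'/4\}}$. Since $\langle F,e^{\cdot/(2S)}\rangle\le C$,
$$\langle F,\;e^{\cdot/L'}1_{\{\cdot>L'/8\}}\rangle\le Ce^{-1/(16p)}\le C\eta' .$$
By (15), this bounds the excess of $\varphi$ over $1$. With (7), it also bounds the contribution of the second case. High mode therefore contributes at most $\lambda(p|\tilde\beta_t|+C\eta')$ to the scaled expectation of $\varphi$.

**The block inequalities.** Up to time $T$ they follow from Lemma V.6. That lemma also gives
$$g:=\frac{\mathbb E[\Phi_{L'}(Q_T);\,Y^T=y^T]}{\nu[y^T]}\le(1+C\eta')\Phi_{L'}(x).$$
On entry to either mode, $\Phi_{L'}(Q_T)=1$. So the two modes account for exactly $\lambda(1+p)$ of $g$.

Fix any continuation of $y^T$. By (14) and (15), the two modes together contribute at most $(1+C\eta')\lambda(1+p)$ to the scaled expectation of $\varphi$. By (7), the remaining cases contribute at most $(1+C\eta')(g-\lambda(1+p))$. The total is at most $(1+C\eta')g$.

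None of the constants depends on $L$ or on the given block. For large $L$ the total is thus at most $(1+\varepsilon')\Phi_{L'}(x)$, and we have built an $L'$-block.

**The profile.** Low mode is entered with probability at least $1-2p$. By (11), its $K$ rounds fill all but a fraction $p$ of the block.

Given low mode, the bound (12) for $\Phi_L$ shows that each round starts outside $[\ell,2L]$ with probability at most $Cp^2\le p$. Hence $\theta'(m)\le\theta(m)+4p$. Likewise, (12) for $\Psi_L$ shows that at each time in low mode the backlog exceeds $2L$ with probability at most $p$. Hence $\theta'(2L)\le4p$. ∎
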